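# Near-Optimal Scheduling of Multi-State Markovian Channels in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Base Station (BS) serves at most $M$ of $N$ users per time-slot over independent finite-state Markov channels, and it sees a channel only when it uses it. The last observed Channel State Information (CSI) and its age form a sufficient statistic, but the resulting decision process has exponentially many states. We show that, for any fixed number of channel states, a policy attaining a $1-\varepsilon$ fraction of the true optimal throughput can be computed in time quasi-polynomial in $N$ and the horizon. The result holds for every $M$ and for arbitrary heterogeneous channels. It needs no indexability, ordering, irreducibility or mixing condition. The key step is a stability theorem: relative errors of inverse polylogarithmic size in the transition probabilities barely change the optimum, although the scheduler may wait for very rare channel histories. For unknown statistics, we give an online policy whose computation per slot and learning cost are independent of the horizon and of the mixing times. Finally, if the number of channel states is part of the input, it is NP-hard to beat the factor $1-1/e$.

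## I. Introduction

A scheduler that acquires CSI through transmission feedback must balance using good channels against refreshing its knowledge of the others. Ornee, Kam and Shroff [1] study this problem for multi-state Markov channels with unknown statistics. They describe each user by its last observed CSI and its Age of CSI (AoCSI), and they propose an online gain index policy. Their benchmark is the optimal policy under the per-slot constraint.

Their guarantee against this benchmark passes through a Lagrangian relaxation and is stated for $N\to\infty$. That route cannot cover all systems. Take $M=1$ and $N$ static channels, each ON with probability $1/N$. Over a long horizon the relaxation earns almost $1$ per slot, while no policy earns more than $1-(1-1/N)^N\approx 1-1/e$. Exact dynamic programming avoids the relaxation, but takes time exponential in $N$. This leads to the following question:

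> *Can a scheduler come arbitrarily close to the true optimum, for arbitrary multi-state Markov channels and every $N$ and $M$, without exponential computation?*

We answer it affirmatively for every fixed number $S$ of channel states. Our results are as follows.

- **Stability.** The optimal throughput over $H$ slots is insensitive to relative errors of order $1/\mathrm{polylog}(NH)$ in the transition probabilities. This holds even if the errors depend on the last CSI and its age (Theorem 1). Consequently, users with different statistics and ages can be sorted into polylogarithmically many interchangeable bins (Lemma 2).

- **Approximation scheme.** Our main result is a policy with throughput at least $(1-\varepsilon)\mathrm{OPT}$, computed in time $\exp\{(S\log(NH)/\varepsilon)^{O(S^3)}\}$ times a polynomial in the input length (Theorem 2).

- **Unknown statistics.** An online policy attains the same fraction of the optimum along a single trajectory, up to an arbitrarily small loss per slot. For fixed $S$, its one-time learning cost is polynomial, uniformly over all channels (Theorem 3).

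- **Hardness.** Without a bound on $S$, approximating the optimum within $1-1/e+\varepsilon$ is NP-hard, even for $M=1$ (Theorem 4).

## II. Related Work

The closest earlier result is due to Guha, Munagala and Shi [2]. They give a $(2+\varepsilon)$-approximation of the long-run throughput for positively correlated two-state channels. Their extension to "monotone" bandits does not cover general multi-state channels.

For two-state channels, Liu and Zhao [4] proved indexability in the sense of Whittle [3]. Ouyang, Eryilmaz and Shroff [5] proved asymptotic optimality of the Whittle policy for two classes of users under a recurrence assumption. For multi-state channels, the myopic policy is optimal for identical users under ordering conditions [6], and approximate indices have been proposed [7]. General many-user guarantees [8], [9] let $M$ grow with $N$. An approximation scheme is known for recharging bandits [10], in which a play reveals no random state. The PSPACE-hardness of restless bandits [11] concerns arms whose dynamics depend on the action. We know of no published approximation scheme for heterogeneous channels with three or more states.

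With unknown statistics, Ortner et al. [12] obtain $\tilde O(\sqrt T)$ regret. They plan over the joint state space, and their constant contains the product of the channel diameters. Wang, Huang and Lui [13] treat birth–death channels given a planning oracle. Barak et al. [14] compete with the myopic policy. Our online guarantee is approximate, but it is relative to the true optimum, needs no oracle, and has no channel-dependent constant.

We borrow several ideas. Reducing the width of a branching program by random restrictions comes from work on the coin problem [15], [16], and Lemma 1 adapts that method. Stability under relative errors is known for Markov chains and fully observed decision processes [17], [18]. Those bounds grow with the number of states, which is exponential in $N$ here. Merging by rank follows Bentley and Saxe [19], and the learning step uses the "known state" argument of Kearns and Singh [20].

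## III. Model and Problem Formulation

### A. System Model

The CSI $C_n(t)$ of user $n$ is a Markov chain on a set $\mathcal C$ of size $S\ge2$, with transition matrix $P_n$ and $C_n(1)\sim\mu_n$. The chains are independent and do not depend on the scheduling decisions.

In slot $t$, the BS chooses $a_n(t)\in\{0,1\}$ for each user. If $a_n(t)=1$, it earns the rate $h_n(C_n(t))\ge0$ and learns $C_n(t)$ at the end of the slot. All numerical inputs to our algorithms are rational.

### B. Problem Formulation with Known Channel Statistics

Over causal, possibly randomized policies $\pi$, the problem is

$$
\mathrm{OPT}=\max_\pi J(\pi),\qquad J(\pi)=\mathbb E_\pi\sum_{t=1}^H\sum_{n=1}^N a_n(t)h_n(C_n(t)),\qquad \text{s.t. }\sum_n a_n(t)\le M\ \ \forall t. \tag{1}
$$

A user has *label* $(s,c)$ in slot $t$ if it was last scheduled in slot $s$ and was then seen in state $c$. Its AoCSI is $t-s$. A user that has never been scheduled has label $(0,c_0)$, for a fixed $c_0\in\mathcal C$.

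Let $P_{n,1}$ be the matrix whose rows all equal $\mu_n$, and let $P_{n,u}=P_n$ for $u\ge2$. Given the history, the current CSIs are independent, and that of a user with label $(s,c)$ has law

$$
e_cP_{n,s+1}\cdots P_{n,t}, \tag{2}
$$

where $e_c$ is the unit row vector at $c$. This is the sufficient statistic of [1], [12].

## IV. Problem Simplification

We would like to round the laws (2) until most users become interchangeable. A direct comparison of trajectories requires inverse polynomial precision, which leaves too many distinct users. We show that much coarser rounding is safe.

**Definition 1 (Label system).** A label system $\mathsf A$ specifies a distribution $\mathsf A_n(\cdot\,|\,s,c,t)$ on $\mathcal C$ for every user, label and slot. When user $n$ is scheduled in slot $t$ with label $(s,c)$, an observation $z$ is drawn independently from this distribution. The BS earns $h_n(z)$, and the label becomes $(t,z)$. We write $J_{\mathsf A}(\pi)$ for the expected throughput of $\pi$.

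**Definition 2 (Tilt).** A label system $\mathsf A$ is a $\gamma$-tilt of the channels if, for every $n,s,c,t$,

$$
\mathsf A_n(\cdot\,|\,s,c,t)=e_cQ_{s+1}\cdots Q_t
$$

for stochastic matrices satisfying $e^{-\gamma}P_{n,u}\le Q_u\le e^{\gamma}P_{n,u}$ entrywise. These matrices may depend on $n,s,c,t$.

The true system is a tilt of itself. A general tilt need not come from any action-independent channel.

### A. Stability of the Optimal Throughput

A *switching network* of length $t$ has nodes $(u,x)$ for $1\le u\le t$ and $x\in\mathcal C$. Each node has two successors in $\mathcal C$, possibly equal, and its own bit, which selects one of them. Given a start $x_0$ and a bit assignment $\omega$, let $x_u$ be the successor selected at $(u,x_{u-1})$. The output is $\Phi(\omega)=x_t$.

A *$p$-restriction* treats the bits independently. It leaves a bit free with probability $p$, and otherwise fixes it to a uniformly random value.

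**Lemma 1.** *Let $b\ge S$ be an integer and $p=(6b)^{1-S}$. For every switching network of length $t$, with probability at least $1-St^22^{-b}$, the output after a $p$-restriction depends on at most $Sb$ free bits.*

*Proof.* See Appendix A.

**Theorem 1.** *Let the rates lie in $[0,1]$, let $\varepsilon,\zeta\in(0,1)$, and set*

$$
b=\max\{S,\lceil\log_2(SH^2/\zeta)\rceil\},\qquad \gamma=\frac{\varepsilon}{2S(6b)^S}. \tag{3}
$$

*Let $\mathsf A$ and $\mathsf B$ be $\gamma$-tilts of the same channels. Every feasible policy $\pi$ for $\mathsf A$ can be converted into a feasible policy $\pi'$ for $\mathsf B$ such that*

$$
J_{\mathsf B}(\pi')\ge(1-\varepsilon)J_{\mathsf A}(\pi)-NH\zeta .
$$

*Given the matrices of the two tilts, the conversion takes polynomial time per slot.*

*Proof.* See Appendix B.

**Remark 1.** The trajectories of $\mathsf A$ and $\mathsf B$ may be almost perfectly distinguishable. It is also not enough to couple them so that they usually agree, because a scheduler with many users selects rare histories. The proof makes agreement likely *conditionally on everything that $\pi$ observes*, outside an event of probability $\zeta$.

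### B. Reduction of the State Space

**Lemma 2.** *Let $\gamma,\zeta\in(0,1)$, and suppose that all entries of $P_n$, $\mu_n$ and $h_n$ lie in $[\zeta/S,1]$. Put*

$$
k=\lceil\log_2(SH)\rceil,\qquad \sigma=\frac{\gamma}{2k+1},\qquad G=2+\frac{2\ln(S/\zeta)}{\sigma}.
$$

*In time polynomial in the input length, $H$ and $G$, one can construct a $\gamma$-tilt $\mathsf A$ and rates $\tilde h_n$ within a factor $e^\sigma$ of $h_n$, with the following properties.*

1. *In each slot, the pairs (user, label) fall into at most $N_{\rm bin}=(k+1)G^{S^2+3S}$ bins.*
2. *The bin determines the rates $\tilde h_n$ and the observation law in $\mathsf A$.*
3. *The bin, the action and the observation, if there is one, determine the bin in the next slot.*

*Proof.* See Appendix C.

## V. Design of the Policy for Solving (1)

In the system of Lemma 2, only the number of users in each bin matters. Algorithm 1 solves that system exactly and then simulates it on the real channels.

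**Algorithm 1: Binned Scheduling Policy** (rates in $[0,1]$; parameters $\varepsilon,\eta\in(0,1)$)

1. Set $\zeta=\eta/(6N^2H^2)$. Mix each $\mu_n$ and each row of $P_n$ with the uniform distribution, giving the latter weight $\zeta$. Raise all rates below $\zeta$ to $\zeta$. Call this smoothed system $\mathsf B$.
2. Take $\gamma$ from (3), with $\varepsilon/4$ in place of $\varepsilon$. Apply Lemma 2 to $\mathsf B$ to obtain $\mathsf A$ and $\tilde h$.
3. Find an optimal policy $\tilde\pi$ for $\mathsf A$ with rates $\tilde h$, by backward induction on the vector of bin counts.
4. In each slot, schedule the users chosen by $\tilde\pi$. Turn each observed CSI into a simulated one by the conversion of Theorem 1, and report the simulated CSI to $\tilde\pi$.

**Lemma 3.** *Algorithm 1 earns at least $(1-\varepsilon)\mathrm{OPT}-\eta$. With $L=S+\log_2(NH/\eta)$, its running time is $\exp\{(L/\varepsilon)^{O(S^3)}\}$ times a polynomial in the input length.*

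*Proof.* See Appendix D.

The additive error matters when throughput comes from exponentially rare states. A change of measure removes it.

**Theorem 2.** *For all $N$, $M$, $H\ge S$ and $\varepsilon\in(0,1)$, and for arbitrary transition matrices, initial distributions and nonnegative rates, a feasible randomized policy with*

$$
J(\pi)\ge(1-\varepsilon)\,\mathrm{OPT}
$$

*can be computed and executed in time $\exp\{(S\log_2(NH)/\varepsilon)^{O(S^3)}\}$ times a polynomial in the input length.*

*Proof.* See Appendix E.

**Remark 2 (Computational complexity).** Dynamic programming on the sufficient statistic takes time $(SH)^{O(N)}$. For fixed $S$ and $\varepsilon$, Theorem 2 replaces the exponent $N$ by a polylogarithm. The degree of that polylogarithm is large, so this is a complexity result rather than a practical algorithm.

## VI. Online Policy for Unknown Channel Statistics

Now the rates are known and lie in $[0,1]$, while $P_n$ and $\mu_n$ are unknown. The channels are never reset. Let $\mathrm{OPT}_T$ and $J_T$ denote the quantities in (1) with horizon $T$.

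**Definition 3 (Approximate regret).** $\mathrm{Reg}_\varepsilon(T)=(1-\varepsilon)\mathrm{OPT}_T-J_T(\pi)$.

### A. Planning over a Bounded Window

The usual way to bound the planning window is to make it longer than the mixing time. Lemma 1 gives a window that works for all channels.

Let the joint CSI $\mathbf C(0)$ have a product law $\nu$. Let $\mathrm{OPT}_H(\nu)$ be the optimum over slots $1,\dots,H$. Let $V_H(\nu)$ be the optimum when the BS is also told $\mathbf C(0)$.

**Lemma 4.** *For every $\eta\in(0,1)$, one can compute an integer $H$ with $N^2/\eta\le H\le S^{O(S)}(N/\eta)^{O(1)}$ such that, for all channels and all product laws $\nu$,*

$$
V_H(\nu)\le \mathrm{OPT}_H(\nu)+2\eta H .
$$

*Proof.* See Appendix F.

### B. Algorithm and Regret Bound

**Algorithm 2: Online Binned Scheduling Policy** (parameters $\varepsilon,\eta\in(0,1)$)

1. Take $H$ from Lemma 4. Set $H_0=N+H$, $\tau=\eta/(N^2H_0)$ and $m=\lceil\tau^{-2}(S+\ln(N^2S/\eta))\rceil$. Divide time into blocks of $H_0$ slots.
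2. Call $(n,c)$ *known* once $m$ transitions of user $n$ out of state $c$ have been recorded. Let $\hat P_n(c,\cdot)$ be their empirical law if $(n,c)$ is known, and uniform otherwise.
3. Independently for each block, explore with probability $\eta/N$. To explore, schedule one uniformly chosen user throughout the block, and record its transitions out of states that are not yet known.
4. In every other block, schedule user $n$ in the $n$-th slot, for $n=1,\dots,N$, and let $c_n$ be its CSI. In the remaining $H$ slots, run Algorithm 1 with matrices $\hat P_n$ and initial laws $e_{c_n}\hat P_n^{N-n+1}$.

**Theorem 3.** *For all channels and all $T$, Algorithm 2 satisfies*

$$
\mathrm{Reg}_\varepsilon(T)\le 8\eta T+S^{O(S)}(N/\eta)^{O(1)} .
$$

*Its computation per slot is $\exp\{(S\log_2(2N/\eta)/\varepsilon)^{O(S^3)}\}$ times a polynomial in the input length.*

*Proof.* See Appendix G.

In particular, the long-run throughput is at least $1-\varepsilon$ times the optimal one, minus $8\eta$. The running time stays quasi-polynomial in $N$ when $\eta$ is any inverse polynomial.

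## VII. Channels with an Unbounded Number of States

**Theorem 4.** *Fix $\varepsilon>0$, and let $S$ be part of the input. It is NP-hard to approximate $\mathrm{OPT}$ within a factor $1-1/e+\varepsilon$, even if $M=1$, all rates are $0$ or $1$, and $H$ is given in unary.*

*Proof.* See Appendix H.

On these instances, the throughput of a policy can be estimated by simulation. A quasi-polynomial scheme valid for all $S$ would therefore give a randomized quasi-polynomial algorithm for NP.

## VIII. Conclusion

For any fixed number of channel states, the optimal throughput can be approached within any fixed factor in quasi-polynomial time. Unknown statistics add only a polynomial learning cost and an arbitrarily small loss per slot. No condition on the transition matrices is needed. We have not determined whether the running time can be made polynomial for every fixed $S$.

## Appendix A: Proof of Lemma 1

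We carry out the $p$-restriction as $S-1$ successive $\frac1{6b}$-restrictions.

Say that a restricted network has *width $w$* if there are times $0=t_0<\dots<t_r\le t$ and sets $W_0,\dots,W_r\subseteq\mathcal C$ of size $w$, with $x_0\in W_0$, such that:

- For every assignment of the free bits, the segment from time $t_{i-1}$ to time $t_i$ maps $W_{i-1}$ into $W_i$. The induced map $\phi_i:W_{i-1}\to W_i$ depends on a set $B_i$ of at most $b$ free bits.
- The tail, which maps $W_r$ at time $t_r$ to $\mathcal C$ at time $t$, depends on at most $(S-w)b$ free bits.

The unrestricted network has width $S$, with single steps as segments and an empty tail. At width $1$, the output is determined by the tail and so depends on at most $Sb$ bits. It therefore suffices to show that, for $w\ge2$, one restriction turns width $w$ into width $w-1$ except with probability $t^22^{-b}$.

*Step 1: If $\phi_i$ varies on a subcube of assignments, it is non-injective somewhere on that subcube.*

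Choose two assignments in the subcube that differ in the bit of a single node and give different maps. Suppose that the first map is injective, and hence a bijection. Then at most one of its $w$ paths visits that node. The two maps thus differ in exactly one argument, so the second is not injective.

*Step 2: Collisions are more likely than surviving bits.*

Let $\kappa$ be the probability that $\phi_i$ is non-injective under a uniform assignment of $B_i$. Apply the next restriction, and let $j$ be the number of bits of $B_i$ that stay free. Call the segment a *cut* if $\phi_i$ becomes a fixed non-injective map. Put $\ell_i=j$ if $\phi_i$ still varies, and $\ell_i=0$ otherwise. Then

$$
\Pr(\text{cut})\ge\Big(1-\frac1{6b}\Big)^b\kappa\ge\frac56\kappa .
$$

Given the set of free bits, Step 1 and a union bound over their $2^j$ assignments show that $\phi_i$ still varies with probability at most $2^j\kappa$. Hence

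$$
\mathbb E[2^{\ell_i}]-1\le\kappa\,\mathbb E[(2^j-1)2^j]\le\kappa(\mathbb E[4^j]-1)\le\kappa(\sqrt e-1)\le\tfrac56\kappa .
$$

Since $\ell_i=0$ on a cut, we get $\mathbb E[2^{\ell_i}\mathbf 1\{\text{not a cut}\}]\le1$.

Different segments use disjoint bits. By independence and Markov's inequality, a given run of consecutive segments has no cut and has $\sum\ell_i>b$ with probability at most $2^{-b}$. There are at most $t^2$ runs. Assume from now on that none of them is of this kind.

*Step 3: Regrouping.*

Keep time $0$ and the end times of the cuts. At the end of a cut, replace $W_i$ by a subset of size $w-1$ that contains the image of $\phi_i$. Replace $W_0$ by a subset of size $w-1$ that contains $x_0$.

Each new segment is a cut-free run followed by a cut, so its map depends on at most $b$ free bits. The run after the last cut joins the tail and adds at most $b$ bits to it. The network now has width $w-1$. ∎

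## Appendix B: Proof of Theorem 1

Let $p=(6b)^{1-S}$ and $\theta=6\gamma=\varepsilon p/(2Sb)$. For every user $n$, give each node $(u,x)$, $u\le H$, the following independent variables:

- two successors, each drawn from $P_{n,u}(x,\cdot)$;
- a uniform *default* bit;
- a color: black, white, red or blue, with probabilities $1-p$, $p-2\theta$, $\theta$ and $\theta$;
- a uniform number $R\in[0,1]$.

Let $Z$ be the successor selected by the default bit, and let $Z'$ be the other one.

*Step 1: Tilting one transition.*

Write $P=P_{n,u}(x,\cdot)$. Let $g$ be a function on the support of $P$ with $\sum_zP(z)g(z)=0$ and $\max g-\min g\le\theta$. To *apply $g$* at the node means to move to $Z'$ if $\theta R\le g(Z')-g(Z)$, and to $Z$ otherwise.

Suppose that we apply $g$, instead of moving to $Z$, on a color of probability $\theta$. The probability of moving to $z$ then changes by

$$
\sum_{z'}P(z)P(z')\big[(g(z)-g(z'))^+-(g(z')-g(z))^+\big]=P(z)g(z). \tag{4}
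$$

*Step 2: The coupling.*

For each user we build a path $Y_n$ for $\mathsf A$ and a path $X_n$ for $\mathsf B$, both starting at $c_0$. The policy $\pi$ observes the $Y_n$.

Suppose that $\pi$ schedules user $n$ in slot $t$, and that it last did so in slot $s$. Take the matrices $Q^{\mathsf A}_u$ of Definition 2 for $(n,s,Y_n(s),t)$, and the matrices $Q^{\mathsf B}_u$ for $(n,s,X_n(s),t)$. At node $(u,x)$, put

$$
g^{\mathsf A}(z)=Q^{\mathsf A}_u(x,z)/P_{n,u}(x,z)-1,
$$

and define $g^{\mathsf B}$ likewise. Both functions have mean zero and oscillation at most $e^\gamma-e^{-\gamma}\le\theta/2$. Extend the two paths from time $s$ to time $t$ as follows.

- $Y_n$ applies $g^{\mathsf A}$ at a red node, and moves to $Z$ at any other node.
- If $X_n$ is at a different node from $Y_n$, it applies $g^{\mathsf B}$ if that node is blue, and moves to $Z$ otherwise.
- If $X_n$ is at the same node as $Y_n$, it applies $g^{\mathsf B}-g^{\mathsf A}$ if the node is blue, and copies the choice of $Y_n$ otherwise.

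The nodes of user $n$ with $s<u\le t$ have not been examined before, so they are independent of the history. By (4), given the joint past, the two paths move according to $Q_u^{\mathsf A}$ and $Q_u^{\mathsf B}$. The conditional law $\Lambda$ of $(Y_n(t),X_n(t))$ therefore has marginals $\mathsf A_n(\cdot\,|\,s,Y_n(s),t)$ and $\mathsf B_n(\cdot\,|\,s,X_n(s),t)$. It can be computed by multiplying $t-s$ explicit matrices of size $S^2\times S^2$.

The policy $\pi'$ takes the actions of $\pi$. On observing $X_n(t)$ in $\mathsf B$, it draws $Y_n(t)$ from $\Lambda$ conditioned on $X_n(t)$ and reports it to $\pi$. By induction over the slots, the actions and the pairs of observations have the same joint law as in the coupling.

*Step 3: Conditional agreement.*

Fix $n$ and $t$, and consider the first $t$ steps of the network of user $n$. Fixing the black nodes to their default bits is a $p$-restriction. Let $I$ be the set of free bits on which the output then depends. By Lemma 1 and (3), $\Pr(|I|>Sb)\le\zeta$.

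Let $\mathcal G$ be generated by the randomness of $\pi$ and by all node variables of all users, except that white and blue are not distinguished. The actions, the paths $Y_n$ and the set $I$ are $\mathcal G$-measurable. Given $\mathcal G$, each node is blue with probability at most $\theta/(p-\theta)\le\varepsilon/(Sb)$.

Suppose that $a_n(t)=1$. Obtain $\omega^Y$ from the default assignment by flipping the red nodes at which $Y_n$ chose $Z'$. Obtain $\omega^X$ from $\omega^Y$ by flipping the blue nodes at which $X_n$ chose $Z'$. Then $Y_n(t)=\Phi(\omega^Y)$ and $X_n(t)=\Phi(\omega^X)$.

Both assignments respect the restriction, and they differ only at blue nodes. Thus $X_n(t)=Y_n(t)$ unless $I$ contains a blue node. When $|I|\le Sb$, this has probability at most $\varepsilon$ given $\mathcal G$. Therefore

$$
\mathbb E[a_n(t)h_n(X_n(t))]\ge(1-\varepsilon)\,\mathbb E[a_n(t)h_n(Y_n(t))]-\zeta .
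$$

Summing over $n$ and $t$ completes the proof. ∎

## Appendix C: Proof of Lemma 2

Partition $[\zeta/S,1]$ into at most $G$ intervals whose endpoints have ratio at most $1+\sigma$. Two vectors are in the same *cell* if their corresponding entries lie in the same intervals.

*Step 1: Types.* Two users have the same type if their triples $(P_n,\mu_n,h_n)$ are in the same cell. There are at most $G^{S^2+2S}$ types. For each type, choose one of its users and denote that user's parameters by $(\tilde P,\tilde\mu,\tilde h)$. Define $\tilde P_u$ from them as in Section III.

*Step 2: Groups of labels.* For each type, we partition the possible labels in each slot into groups. Every group has a rank and a probability vector. In slot $1$ there is one group, $\{(0,c_0)\}$, with rank $0$ and vector $\tilde\mu$. To pass from slot $t$ to slot $t+1$:

1. Multiply the vector of every group by $\tilde P$.
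2. For each $c$, add the group $\{(t,c)\}$, with rank $0$ and vector $\tilde P(c,\cdot)$.
3. While two groups have equal rank and vectors in the same cell, merge them, keep one of the two vectors, and raise the rank by one.

This procedure does not depend on the policy. A group of rank $j$ contains $2^j$ labels, and there are at most $SH$ labels, so $j\le k$. All vectors have entries in $[\zeta/S,1]$. Hence each slot has at most $(k+1)G^S$ groups.

A bin is a pair (type, group). Define $\mathsf A_n(\cdot\,|\,s,c,t)$ as the vector of the group containing $(s,c)$ in slot $t$. Groups are never split, so properties 1–3 hold.

*Step 3: $\mathsf A$ is a tilt.* A label takes part in at most $k$ merges. Multiplication by a nonnegative matrix preserves entrywise ratio bounds. Thus

$$
f_t(z)=\frac{\mathsf A_n(z\,|\,s,c,t)}{(e_c\tilde P_{s+1}\cdots\tilde P_t)(z)}\in[e^{-k\sigma},e^{k\sigma}].
$$

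For $u=t,\dots,s+1$, define the Doob transform

$$
f_{u-1}=\tilde P_uf_u,\qquad Q_u(x,z)=\tilde P_u(x,z)\,\frac{f_u(z)}{f_{u-1}(x)} .
$$

Each $Q_u$ is stochastic and within a factor $e^{2k\sigma}$ of $\tilde P_u$. It is therefore within a factor $e^{(2k+1)\sigma}=e^\gamma$ of $P_{n,u}$. Since $f_s(c)=1$, the product $e_cQ_{s+1}\cdots Q_t$ telescopes to $\mathsf A_n(\cdot\,|\,s,c,t)$. ∎

## Appendix D: Proof of Lemma 3

The true and smoothed channels can be coupled so that all their paths agree with probability at least $1-NH\zeta$. Smoothing therefore changes the throughput of any policy by at most $N^2H^2\zeta+NH\zeta\le2N^2H^2\zeta$. All observations have positive probability in $\mathsf B$, so the policy of Algorithm 1 is defined on every history.

Both $\mathsf A$ and $\mathsf B$ are $\gamma$-tilts of the smoothed channels. We apply Theorem 1 twice, with the smoothed rates: first from an optimal policy for $\mathsf B$ to $\mathsf A$, and then from $\tilde\pi$ back to $\mathsf B$. Optimizing with $\tilde h$ loses at most a further factor $e^{-2\sigma}$. Since $\sigma\le\varepsilon/4$, the true throughput is at least

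$$
(1-\varepsilon/4)^2e^{-2\sigma}\,\mathrm{OPT}-4N^2H^2\zeta-2NH\zeta\ \ge\ (1-\varepsilon)\mathrm{OPT}-\eta .
$$

By Lemma 2, users in the same bin are interchangeable. A state of the dynamic program is a vector of bin counts. An action lists how many users to schedule from each bin. An outcome lists how many of them show each CSI, and its law is a product of multinomials.

Backward induction thus takes $H(N+1)^{O(SN_{\rm bin})}$ operations on rationals of polynomial length. Finally, $b,k=O(L)$ and $G\le L^{O(S)}/\varepsilon$, so $N_{\rm bin}\le(L/\varepsilon)^{O(S^3)}$. ∎

## Appendix E: Proof of Theorem 2

We omit the user index where possible.

*Step 1: Normalization.*

Let $\rho(y)$ be the maximum of $\mu(x_1)P(x_1,x_2)\cdots P(x_{j-1},x_j)$ over all sequences that end at $x_j=y$. The maximum is attained without repeating a state, and a shortest-path computation finds it. We ignore states with $\rho=0$, which are unreachable. Note that $\rho(x)P(x,y)\le\rho(y)$.

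If $\rho_n(y)h_n(y)=0$ for all $n,y$, every policy is optimal. Otherwise, scale all rates by a common factor so that $\max_{n,y}\rho_n(y)h_n(y)=1$. Since $H\ge S$, we have $\mathrm{OPT}\ge1$.

Every walk contains, in time order, the edges of a simple path with the same endpoints. A union bound over this path and the times of its edges gives

$$
P^j(x,y)\le(S(j+1))^S\frac{\rho(y)}{\rho(x)},\qquad \Pr(C(t)=y)\le(St)^S\rho(y). \tag{5}
$$

Put $F=S(SH)^S$. Then $\mathbb E\,h(C(t))\le F$ for $t\le H$, and $(P^jh)(x)\le F/\rho(x)$ for $j<H$.

*Step 2: Rare states.*

Let $\xi=\varepsilon/(16N^2H^2F^2)$. For each user, choose $i\in\{0,\dots,S\}$ such that no value of $\rho$ lies in $(\xi^{i+1},\xi^i]$. Call a state *rare* if $\rho\le\xi^{i+1}$, and *common* otherwise. By (5), the user visits a rare state within $H$ slots with probability at most $HF\xi^{i+1}$.

Call the throughput of user $n$ in slot $t$ *clean* if, through slot $t$,

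- all other users have visited only common states, and
- user $n$ has made no move from a rare state to a common one.

By independence, violations of the first condition account for expected throughput at most $NHF\cdot NHF\xi$. By the strong Markov property at the first return to a common state, violations of the second account for at most $HF\xi^{i+1}\cdot HF\xi^{-i}$ per user. Under any policy, the expected throughput that is not clean is thus at most $2N^2H^2F^2\xi=\varepsilon/8$.

*Step 3: Change of measure.*

Let $\beta=1-\xi$, and let $P_R$ be the restriction of $P$ to the rare states. On these states, define $U=\sum_{j\ge0}\beta^jP_R^j(1/\rho)$, which can be computed by solving a linear system. Then $U\ge1/\rho\ge h$ and $\beta P_RU\le U$. By (5),

$$
\rho(x)U(x)\le S^{S+1}\sum_{j\ge0}\beta^j(j+1)^S\le S^{S+1}S!\,\xi^{-S-1}. \tag{6}
$$

Let $D=S^{S+2}S!\,\xi^{-2S-2}$. Put $d=1$ on common states and $d=U/D$ on rare states. Define

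$$
\mu'(y)=\beta\mu(y)d(y),\qquad P'(x,y)=\beta P(x,y)\frac{d(y)}{d(x)},\qquad h'(y)=\frac{h(y)}{d(y)},
$$

except that $P'(x,y)=0$ when $x$ is rare and $y$ is common.

The rows of rare states sum to at most $1$, because $\beta P_RU\le U$. For common $x$ we have $\rho(x)>\xi^S$, so (6) gives $\sum_{y\text{ rare}}P(x,y)d(y)\le\xi$. The row of $x$ then sums to at most $\beta(1+\xi)\le1$. The same bound holds for $\mu'$, since $\mu\le\rho$.

Send all missing mass to a new absorbing state of rate $0$, which is neither rare nor common. The new instance has $S+1$ states, and its rates are at most $D$.

Consider a joint channel path through slot $t$ that contributes clean throughput to user $n$. The factors $d$ telescope. Hence the probability of the path times the rate is multiplied by exactly $\beta^{Nt}$ in the new instance, and $1-\varepsilon/8\le\beta^{Nt}\le1$.

In the new instance, the expected rate of a user in a slot is still at most $F$. A user is ever outside the common states with probability at most $H\xi+HF\xi$, and no user returns to them. So the expected throughput that is not clean is again at most $\varepsilon/8$. It follows that

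$$
\mathrm{OPT}'\ge(1-\varepsilon/8)(\mathrm{OPT}-\varepsilon/8),\qquad J(\pi)\ge J'(\pi)-\varepsilon/8\quad\text{for every }\pi .
$$

*Step 4: The policy.*

Apply Algorithm 1 to the new instance, with rates $h'/D$ and parameters $\varepsilon/4$ and $\eta=\varepsilon/(8D)$. Run the resulting policy on the true channels. Since $\mathrm{OPT}\ge1$,

$$
J(\pi)\ge(1-\varepsilon/4)\mathrm{OPT}'-\varepsilon/4\ge(1-\varepsilon)\mathrm{OPT}.
$$

The running time follows from Lemma 3 and $\log D=O(S^2\log(NH/\varepsilon))$. ∎

## Appendix F: Proof of Lemma 4

For an integer $W\ge N$, put

$$
t=W+N,\qquad b=\max\{S,\lceil\log_2(St^3)\rceil\},\qquad p=(6b)^{1-S}.
$$

Choose $W$ with $W\ge N^3S(6b)^S/\eta$. This is possible with $W\le S^{O(S)}(N/\eta)^{O(1)}$. Set $H=\lceil Nt/\eta\rceil$.

*Step 1: Total influence.*

In a switching network of length $t$, the *influence* of a bit is the probability that flipping it changes $\Phi$ at a uniformly random assignment. Draw such an assignment, declare each bit free with probability $p$, and count the free bits whose flip changes $\Phi$. The mean of this count is $p$ times the total influence. By Lemma 1, the mean is at most

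$$
Sb+St\cdot St^22^{-b}\le2Sb .
$$

The total influence is therefore at most $S(6b)^S$.

*Step 2: A second copy of the channels.*

Generate $C_n$ from $C_n(0)$ by a switching network with uniform bits and independent successors drawn from $P_n$. For $s\in\{0,\dots,W-1\}$, let $Y_n$ be the path obtained by flipping all bits at the steps $u$ with $s+n<u\le s+N$. The process $\mathbf Y$ has the same law as $\mathbf C$.

Flipping these bits one at a time shows that $\Pr(Y_n(t)\ne C_n(t))$ is at most their expected total influence. Each step is flipped for at most $N$ values of $s$. Averaging over $s$ and summing over the users, we find an $s$ for which

$$
\Pr(\mathbf Y(t)\ne\mathbf C(t))\le N^2S(6b)^S/W\le\eta/N .
$$

If the two processes agree at time $t$, they agree at all later times.

*Step 3: Simulating the informed policy.*

The uninformed BS schedules user $n$ in slot $s+n$. Given $C_n(s+n)$, the sequence $Y_n(0),\dots,Y_n(s+N)$ is independent of the later values of $C_n$. The BS can therefore sample it from its conditional law. It then replays the optimal informed policy on these samples, starting from $\mathbf Y(0)$.

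From slot $s+N+1$ on, the BS takes the actions of that policy. After observing $C_n(u)$, it samples $Y_n(u)$ given $C_n(u)$ and the earlier observed and sampled values of user $n$. The informed policy thus runs on $\mathbf Y$, where its expected throughput is $V_H(\nu)$.

The real throughput falls short of this by at most $Nt+NH\cdot\eta/N\le2\eta H$. ∎

## Appendix G: Proof of Theorem 3

The decision to record a transition is made before its outcome is seen. The recorded successors of $(n,c)$ can therefore be taken from an i.i.d. sequence with law $P_n(c,\cdot)$. By Hoeffding's inequality, the probability that some known row ever has total variation error above $\tau$ is at most

$$
NS\,2^Se^{-2m\tau^2}\le\eta/N .
$$

This event and the exploration blocks each cost at most $\eta H_0$ per block in expectation.

Consider a complete block $j$. Condition on the past and on the joint CSI in its first slot, and suppose that the rows known so far are accurate. Let $q_j$ be the conditional probability that, during the first $H_0-1$ slots of the block, some user visits a state that is unknown at the start of the block. A step-by-step coupling shows that the laws of the block's channel paths under $P$ and $\hat P$ are within total variation

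$$
q_j+NH_0\tau=q_j+\eta/N .
$$

Let $V$ be the best expected throughput in the last $H$ slots of the block for a BS that is told the joint CSI of the block's $N$-th slot. Let $\hat V$ be the same quantity under $\hat P$. By the Markov property, any policy earns at most $N^2+V$ in the block.

Under $\hat P$, and given the observations $c_n$, the joint CSI of the $N$-th slot has the product law with factors $e_{c_n}\hat P_n^{N-n}$. By Lemmas 3 and 4, step 4 of Algorithm 2 then earns at least $(1-\varepsilon)\hat V-3\eta H$ under $\hat P$.

The throughput in a block is at most $NH_0$. Passing from $\hat P$ to $P$ thus changes both $\hat V$ and the throughput of step 4 by at most $NH_0(q_j+\eta/N)$. Collecting terms and using $N^2\le\eta H$, the expected regret of the block is at most

$$
8\eta H_0+2NH_0\,\mathbb E[q_j].
$$

The choice of whether to explore, and which user to explore, is independent of the channels. Block $j$ therefore records a new transition with probability at least $(\eta/N^2)\,\mathbb E[q_j]$. At most $NSm$ transitions are ever recorded, so $\sum_j\mathbb E[q_j]\le N^3Sm/\eta$. Allowing for one incomplete block,

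$$
\mathrm{Reg}_\varepsilon(T)\le8\eta T+\frac{2N^4SmH_0}{\eta}+NH_0 .
$$

Both $H_0$ and $m$ are at most $S^{O(S)}(N/\eta)^{O(1)}$, which gives the regret bound. Lemma 3 gives the running time. ∎

## Appendix H: Proof of Theorem 4

In maximum coverage, we are given subsets of $\{1,\dots,u\}$ and an integer $k$, and $v$ is the largest size of a union of at most $k$ of the subsets. Feige [21] proved that approximating $v$ within any constant factor greater than $1-1/e$ is NP-hard. Fix a small $\eta\in(0,1/2)$. We may assume that $k\ge3/\eta^3$, since smaller $k$ can be handled by enumeration.

Let $T_1=\lceil(1+\eta)ku\rceil$, $H=T_1+u$ and $M=1$. Create $T_1$ users for each subset. The CSI of a user consists of a clock showing $t$ and a bit that never changes and equals $1$ with probability $1/u$. Thus $S=2H$. Call the user *good* if its bit is $1$. In slot $T_1+j$, the rate is $1$ if the user is good and its subset contains $j$. All other rates are $0$.

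*Lower bound.* Take the subsets of an optimal cover in turn. For each one, schedule fresh users of that subset until a good one is found. By Chebyshev's inequality, this ends within $T_1$ slots with probability at least $1-3/(\eta^2k)\ge1-\eta$. The good users then yield throughput $v$. Hence $\mathrm{OPT}\ge(1-\eta)v$.

*Upper bound.* Let $X$ be the number of distinct good users that a policy schedules. It is stochastically dominated by a binomial variable with parameters $H$ and $1/u$, whose mean is at most $(1+2\eta)k$. Thus

$$
\mathbb E(X-k)^+\le2\eta k+\sqrt{3k}\le3\eta k .
$$

The throughput is at most the size of the union of the corresponding $X$ subsets, which is at most $v\max\{1,X/k\}$. Hence $\mathrm{OPT}\le(1+3\eta)v$.

Choosing $\eta$ small in terms of $\varepsilon$ completes the proof. ∎
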